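# Exact Sparsity Limits for Restricted Mean Survival Time Screening in an Additive Cox Model With Proportional Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lam and Liu screen survival data by comparing restricted mean survival times (RMSTs) above and below each value of a feature. They report sure screening when the number $s$ of active features is $o(\log n)$. We construct examples in which this order cannot be improved, and we find the exact constant. The examples are additive Cox models with independent features, a common effect shape with finite exponential moments, a Weibull baseline, and proportional censoring at rate $\kappa$. The procedure keeps $n/\log n$ of $p\gg n/\log n$ features, where $\log p=n^{a+o(1)}$ and $0\le a<1$. It ranks all active features first if $s/\log n$ stays below an explicit constant, and retains a vanishing fraction of them if $s/\log n$ stays above it. For Gaussian features with coefficient $\beta$ and an exponential baseline, the constant is $2(1-a)/\beta^2$ without censoring and $2(1-\kappa)(1-\sqrt a)^2/\beta^2$ with censoring. For the same marginal survival law, we also determine the limit over all procedures that must retain every feature with a fixed effect on mean survival. This limit is again logarithmic. The original procedure attains it exactly when $\kappa a=0$, and a shorter restriction time attains it for all $\kappa$ and $a$.

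## 1 Introduction

Survival after a cancer diagnosis may depend on many genes at once. A screening method therefore faces two growing quantities, the number $p$ of candidate features and the number $s$ of active ones. Following Fan and Lv (2008), model-free methods for censored outcomes have been built on rank correlations (Song et al., 2014; Chen, Peng and Zhou, 2026) and on stratified survival curves (Li et al., 2016). Chen, Lam and Liu (2023), hereafter CLL, use the RMST, integrating each Kaplan–Meier curve up to the last failure in its stratum. They remark that sure screening holds with $s=o(\log n)$ and nearly exponential $p$. Since $s$ enters their proof only through a union bound, one might expect this order to be far from necessary.

Sharp limits are known for support recovery in parametric models (Scarlett and Cevher, 2017) and for variable selection in linear regression (Roy, Tewari and Zhu, 2022). Klusowski and Tian (2020) give guarantees for screening an uncensored response by single splits. To our knowledge, no necessary condition on $s$ has been given for RMST screening.

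The closest earlier results concern one uncensored sample mean. An average of $n$ products of $s$ independent factors stops obeying the law of large numbers once $s/\log n$ exceeds a constant. This is the transition of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005; Cranston and Molchanov, 2005). It also governs importance sampling (Chatterjee and Diaconis, 2018). Our constant reduces to theirs when there is no censoring and $\log p=n^{o(1)}$.

In this article we find the sparsity limit of the CLL procedure in additive Cox models with independent features, a common effect shape, a Weibull baseline and proportional censoring. There are three conclusions. First, $s=o(\log n)$ is necessary and sufficient for the procedure to handle $\log p=n^a$ for every $a<1$, although the population signal of each active feature does not decay. Second, for $a>0$ the limit is discontinuous in the censoring rate, because any positive rate lets a noise feature create a long plateau in a Kaplan–Meier curve. Third, for the same marginal survival law, a logarithmic limit binds every procedure that gives a model-free guarantee in terms of mean survival.

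Section 2 defines the statistic and the model. Section 3 states the two limits, Section 4 evaluates them for Gaussian features, and Section 5 discusses their scope. The proofs are collected in the Appendix.

## 2 RMST Difference Measure With Many Active Features

Let $T$ be the failure time, $C$ the censoring time, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of $(\boldsymbol X,Y,\Delta)$, where $\boldsymbol X=(X_1,\ldots,X_p)$. Each $X_j$ has a continuous distribution function $F_j$, and $U_j=F_j(X_j)$. Write $S$, $G$ and $H$ for the survival functions of $T$, $C$ and $Y$.

A *stratum* of feature $j$ consists of the $k$ subjects with the smallest, or the largest, values of $X_j$. As in CLL, we use $6\le k\le n-1$. Let $\hat S_A$ be the Kaplan–Meier estimator in stratum $A$, and let $\hat S$ be the pooled estimator. Let $\tau(A)$ be the largest uncensored time in $A$, or zero if there is none. The CLL statistic is
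$$
\hat d_j=\frac1n\sum_{A}\left|\int_0^{\tau(A)}\{\hat S_A(t)-\hat S(t)\}\,dt\right|, \tag{1}
$$
where the sum runs over the strata of feature $j$. The selected set $\hat{\mathcal M}$ consists of the $q=\lfloor n/\log n\rfloor$ features with the largest $\hat d_j$.

The ranking does not depend on the unit of time, so we choose the unit to make $ET=1$. With restriction times at the end of the support, the population measure is
$$
d_j=\int_0^1\frac{|K_j(w)|}{w(1-w)}\,dw,\qquad K_j(w)=E\{(T-1)I(U_j\le w)\}.
$$

Our examples have active set $\mathcal M_*=\{1,\ldots,s\}$ and
$$
T=\xi\prod_{j=1}^s g(U_j),\qquad g>0,\quad \int_0^1g(u)\,du=1. \tag{2}
$$
Here $\xi$ is independent of $\boldsymbol X$ and is Weibull with mean one and fixed shape $\rho$. This is an additive Cox model with components $-\rho\log g(U_j)$. For independent features, $E(T\mid U_j)=g(U_j)$ for every active $j$. Hence $d_j$ depends on neither $s$ nor $n$, and it vanishes for inactive features.

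The limits are expressed through
$$
\varphi(\lambda)=\log\int_0^1g(u)^\lambda\,du,\qquad D=\varphi'(1)=\int_0^1g(u)\log g(u)\,du .
$$

## 3 Limits of Sure Independence Screening

### 3.1 The RMST-based procedure

We work under three conditions.

**Condition 1.** The features are independent and (2) holds. The function $g$ is fixed and not almost everywhere constant, and $\varphi(\lambda)<\infty$ for all real $\lambda$.

**Condition 2.** $C$ is independent of $(T,\boldsymbol X)$, and $G=S^{\kappa/(1-\kappa)}$ for a fixed $\kappa\in[0,1)$.

**Condition 3.** $1\le s<q$, $p/q\to\infty$, and $\log\log p/\log n\to a\in[0,1)$.

Condition 1 covers linear effects of Gaussian features and all bounded nonconstant log hazard effects, including U-shapes and change points. It makes $\varphi$ strictly convex, with $\varphi(0)=\varphi(1)=0$ and $D>0$. Condition 2 is the model of Koziol and Green (1976). It gives $H=S^{1/(1-\kappa)}$, and it makes $\Delta$ independent of $Y$ with $P(\Delta=0)=\kappa$. The case $\kappa=0$ means no censoring. Condition 3 includes polynomial dimension as the case $a=0$.

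Define
$$
c_*=\begin{cases}
\dfrac{1-a}{D}, & \kappa=0,\\[2ex]
(1-\kappa)\displaystyle\sup_{\lambda>1}\frac{(1-a)\lambda-1}{\varphi(\lambda)}, & 0<\kappa<1,
\end{cases}
\qquad\qquad
c^\circ=\frac{(1-\kappa)(1-a)}{D}.
$$
The ratio $\varphi(\lambda)/(\lambda-1)$ increases strictly from $D$ on $(1,\infty)$, and only $\lambda>1/(1-a)$ matters in the supremum. Therefore $0<c_*\le c^\circ$, with equality if and only if $\kappa a=0$.

**Theorem 1.** *Assume Conditions 1–3.*

*(i) If $\limsup s/\log n<c_*$, then*
$$
P\Big(\min_{j\in\mathcal M_*}\hat d_j>\max_{j\notin\mathcal M_*}\hat d_j\Big)\to1 .
$$
*In particular, $P(\mathcal M_*\subset\hat{\mathcal M})\to1$.*

*(ii) If $\liminf s/\log n>c_*$, then*
$$
\max_{j\in\mathcal M_*}P(j\in\hat{\mathcal M})\to0 .
$$

**Corollary 1 (Sharpness of the sparsity order).** *Assume Conditions 1 and 2, and $1\le s<q$. The procedure has the sure screening property at $p=\lceil\exp(n^a)\rceil$ for every $a\in(0,1)$ if and only if $s=o(\log n)$.*

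Part (ii) says that the expected fraction of active features retained tends to zero. Once $\liminf s/\log n>(1-\kappa)/D$, this happens however slowly $p/q$ diverges. The failure therefore does not require ultrahigh dimension.

The two constants have an informal explanation. The mean of $T$ is carried by a fraction of about $e^{-sD}$ of the population, and about $ne^{-sD/(1-\kappa)}$ subjects are followed that long. The luckiest noise features can arrange about $\log p$ subjects at will. Equating these two numbers gives $c^\circ$.

Censoring gives noise a cheaper route. Among the last $\log p$ or so subjects, a stratum may receive the censored ones and only the final failure. The Kaplan–Meier estimator passes the censored mass to the right (Efron, 1967). The curve then stays at height about $(\log p/n)^{1-\kappa}$ until that failure, and the area under this plateau overtakes the signal at $c_*$.

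### 3.2 Arbitrary screening procedures

We next ask how far a different procedure could go while remaining model-free. Call feature $j$ *$\delta$-visible* if $\max_w|K_j(w)|\ge\delta$. Since $K_j'\ge-1$, this implies $d_j\ge2\delta^2$.

Let $\mathcal P_n(\delta)$ consist of all laws with continuous feature marginals such that:

- $T$ has the marginal survival function $S$ given by Condition 1, and Condition 2 holds;
- at most $q$ features are $\delta$-visible, and they form the set $\mathcal M_*$;
- each remaining feature is independent of $T$.

The class depends on $s$ through $S$. It assumes neither proportional hazards nor independence among the features. Put
$$
\delta_0=\min\Big\{\max_w\Big|\int_0^w\{g(u)-1\}\,du\Big|,\ \tfrac12E|\xi-\operatorname{median}(\xi)|\Big\}>0 .
$$
For $\delta<\delta_0$, the class contains the model of Section 3.1.

Let $m=\lceil(\log n)^4\log p\rceil$, and let $Y_{[m]}$ be the $m$th largest observed time. Define $\tilde d_j$ by replacing $\tau(A)$ in (1) with $\min\{\tau(A),Y_{[m]}\}$. Let $\tilde{\mathcal M}$ consist of the $q$ features with the largest $\tilde d_j$.

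**Theorem 2.** *Assume Condition 3 and fix $\delta\in(0,\delta_0)$.*

*(i) If $\limsup s/\log n<c^\circ$, then $\inf_{P\in\mathcal P_n(\delta)}P(\mathcal M_*\subset\tilde{\mathcal M})\to1$.*

*(ii) If $\liminf s/\log n>c^\circ$, then every procedure $\mathcal N$ that selects at most $q$ features satisfies $\inf_{P\in\mathcal P_n(\delta)}P(\mathcal M_*\subset\mathcal N)\to0$.*

The hard laws in (ii) have $s+1$ independent active features. They add to model (2) one feature with a delayed effect that changes mean survival by a constant factor. Our proof of Theorem 1(i) is uniform over $\mathcal P_n(\delta)$. The CLL procedure thus reaches the best possible constant on this class exactly when $\kappa a=0$.

## 4 A Gaussian Example

Take standard normal features, an exponential baseline and $g(U_j)=\exp(\beta X_j-\beta^2/2)$ with $\beta>0$. Then $\varphi(\lambda)=\beta^2\lambda(\lambda-1)/2$ and $D=\beta^2/2$. For $\kappa>0$,
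$$
c_*=\frac{2(1-\kappa)}{\beta^2}\sup_{\lambda>1}\Big(\frac1\lambda-\frac a{\lambda-1}\Big)=\frac{2(1-\kappa)(1-\sqrt a)^2}{\beta^2}.
$$

**Table 1.** Limits $(c_*,c^\circ)$ on $s/\log n$ for $\beta=1$.

| Censoring rate | $a=0$ | $a=1/4$ | $a=1/2$ |
|---|---|---|---|
| $\kappa=0$ | (2, 2) | (1.5, 1.5) | (1, 1) |
| $\kappa\downarrow0$ | (2, 2) | (0.5, 1.5) | (0.172, 1) |
| $\kappa=0.2$ | (1.6, 1.6) | (0.4, 1.2) | (0.137, 0.8) |
| $\kappa=0.4$ | (1.2, 1.2) | (0.3, 0.9) | (0.103, 0.6) |

A rule tailored to this particular model can go much further. Let $t=e^{-s\beta^2/2}$, and let $f$ be the standard normal density. For active $j$,
$$
E\{X_jI(Y>t)\}=G(t)\,s^{-1/2}\,Ef\{\log\xi/(\beta\sqrt s)\}\asymp s^{-1/2},
$$
and for inactive $j$ the expectation is zero. The variables $X_jI(Y>t)$ are uniformly sub-Gaussian, so their sample means have maximal error $O_P(\sqrt{\log p/n})$. Ranking these means succeeds whenever $s\log p=o(n)$. The logarithmic limit in Theorem 2 is therefore a cost of the model-free guarantee.

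## 5 Discussion

In these examples, the order $s=o(\log n)$ mentioned by CLL is exact. Stopping the integration while about $(\log n)^4\log p$ subjects remain at risk removes the loss caused by the plateau. No procedure improves further on the class $\mathcal P_n(\delta)$.

The examples have a fixed gap between active and inactive values of $d_j$, as required by Conditions 2 and 3 of CLL. They do not satisfy Condition 1 of CLL, which bounds the at-risk probability from below over the whole time range. That condition fails whenever the restriction time runs into an unbounded tail. Our results describe the implemented procedure in this situation and do not contradict a theorem that assumes it away.

Follow-up that ends at a fixed quantile of $T$, as in the simulations of CLL, is not covered. We have also not treated their iterative algorithm or the critical case $s/\log n\to c_*$. The constants are asymptotic on a logarithmic scale and may be inaccurate in small samples.

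## Appendix

Write $L=\log n$, $z_0=(1-\kappa)(1-a)$ and $r=\lfloor\frac12\log(p/q)\rfloor$. Then $r\to\infty$, and both $r$ and $m$ equal $n^{a+o(1)}$. Let $\mathcal O=(Y_i,\Delta_i)_{i\le n}$. The letter $b$ denotes positive constants that may change between occurrences. All statements are for large $n$.

We use the following fact repeatedly. Given that the $(k+1)$th smallest value of $U_j$ is $w$, the lower stratum of size $k$ is an independent sample from the law conditional on $U_j\le w$. The same holds for upper strata. If $X_j$ is independent of $T$, every stratum is an independent sample from the marginal law of $(Y,\Delta)$.

**Lemma 1.** *Let $\hat R$ be the Kaplan–Meier estimator from $k\le n$ observations with continuous survival function $R$ and independent censoring with survival function $G$. Let $\tau$ be the largest uncensored time.*

*(a) If $R(t)>0$, then $E\{\hat R(t)I(t<\tau)\}\le R(t)$.*

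*(b) If $kR(t_0)G(t_0)\ge m$, then $P\{\sup_{t\le t_0}|\hat R(t)/R(t)-1|>1/L\}\le3p^{-L/20}$.*

*Proof.* Let $N(t)$ be the number at risk. Let $M$ be the failure counting process martingale, so that $d\langle M\rangle=N\,d(-\log R)$. Up to the largest observed time, and while $R(t)>0$, the identity of Gill (1980) states that
$$
\frac{\hat R(t)}{R(t)}=1-\int_0^t\frac{\hat R(u-)}{R(u)}\frac{dM(u)}{N(u)} .
$$
The stopped ratio is a nonnegative local martingale, hence a supermartingale. This gives (a).

For (b), Chernoff's bound gives $P\{N(t_0)<m/2\}\le e^{-m/8}\le p^{-L/20}$. Restrict the integral to $\{N\ge m/2\}$, and stop it when the ratio first leaves $[1-1/L,1+1/L]$. The resulting martingale has jumps at most $4/m$. Since $R(t_0)\ge1/n$, its predictable variation at $t_0$ is at most $8L/m$.

A martingale starting at zero, with jumps at most $B$ and predictable variation at most $V$, reaches $\pm x$ with probability at most $2\exp[-x^2/\{2(V+Bx)\}]$ (van de Geer, 1995). At $x=1/L$, this is at most $2\exp\{-m/(20L^3)\}\le2p^{-L/20}$. ∎

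The next lemma uses the tilting argument of Bahadur and Ranga Rao (1960).

**Lemma 2.** *Suppose that $s\to\infty$, and that $t=t_n$ satisfies $S(t)\to0$ and $\limsup s^{-1}\log\{1/S(t)\}<D$. Then $\limsup s^{-1}\log t<D$, and*
$$
\int_0^tS(u)\,du\le b\,tS(t).
$$

*Proof.* As $\lambda\uparrow1$, we have $\lambda\varphi'(\lambda)-\varphi(\lambda)\to D$. Choose $\lambda_1\in(0,1)$ at which this quantity exceeds the limit superior in the hypothesis. Markov's inequality and $E\xi^{\lambda_1}\le1$ give $S(e^{s\varphi'(\lambda_1)})<S(t)$. The central limit theorem gives $S(e^{s\varphi'(0)})\to1/2$. Hence $\log t=s\varphi'(\lambda)$ for some $\lambda\in[0,\lambda_1]$. The first claim follows because $\varphi'(\lambda_1)<D$.

Let $dP_\lambda=T^\lambda dP/ET^\lambda$ and $V=\log(T/t)$. Under $P_\lambda$, $\log T$ is a sum of $s+1$ independent terms with bounded third absolute moments. Moreover, $E_\lambda V=O(1)$ and $\operatorname{var}_\lambda V\asymp s$. These bounds are uniform in $\lambda\in[0,\lambda_1]$.

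By the Berry–Esseen theorem, $V$ falls in any unit interval with $P_\lambda$-probability at most $b/\sqrt s$. The same theorem gives $P_\lambda(0<V\le B)\ge1/\sqrt s$ for a sufficiently large constant $B$. Therefore
$$
\frac{E\{TI(T\le t)\}}{tS(t)}
=\frac{E_\lambda\{e^{(1-\lambda)V}I(V\le0)\}}{E_\lambda\{e^{-\lambda V}I(V>0)\}}
\le b\,e^B\sum_{l\ge0}e^{-(1-\lambda_1)l}.
$$
Finally, $\int_0^tS=tS(t)+E\{TI(T\le t)\}$. ∎

**Lemma 3.** *Assume Conditions 1–3, and let $\gamma$ be a function of $\mathcal O$. Suppose that $P(\hat d_p\ge\gamma\mid\mathcal O)\ge4^{-r}/2$ with probability tending to one. Then*
$$
\max_{j\le s}P(j\in\hat{\mathcal M})\le P(\hat d_1\ge\gamma)+o(1).
$$

*Proof.* Given $\mathcal O$, the number of inactive features with $\hat d_j\ge\gamma$ is binomial with $p-s\ge p/2$ trials. On the stated event its mean is at least $(q/4)(p/q)^{1-\log2}$, which is of larger order than $q$. With probability tending to one the number exceeds $q$, and then no feature with $\hat d_j<\gamma$ is selected. The claim follows because the active features are exchangeable. ∎

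### Proof of Theorems 1(i) and 2(i)

We prove both statements uniformly over $\mathcal P_n(\delta)$. Let $c=\limsup s/L$. In both cases $cD<z_0$. Choose $z\in(cD,z_0)$, and then $\lambda>1$ with $c\varphi(\lambda)<z(\lambda-1)$. Since $ET^\lambda\le n^{c\varphi(\lambda)+o(1)}$, Hölder's inequality gives $\zeta>0$ such that
$$
E\{TI(\mathcal B)\}\le n^{-\zeta}\quad\text{whenever }P(\mathcal B)\le n^{-z}. \tag{3}
$$

*Step 1: inactive features.* With probability tending to one,
$$
|\hat S_A(t)-S(t)|\le S(t)/L+2(m/k)^{1-\kappa}\quad\text{for all }t, \tag{4}
$$
simultaneously for the pooled sample and all strata of inactive features, where $k=|A|$. This is trivial for $k\le m$. For $k>m$, apply Lemma 1(b) up to the time $t_k$ with $kH(t_k)=m$, and take a union bound. Beyond $t_k$, both curves lie between zero and $2S(t_k)=2(m/k)^{1-\kappa}$.

For any $t_1$, (4) shows that times in $[0,t_1]$ contribute at most
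$$
\frac2n\sum_{k\le n}\Big\{\frac2L+4t_1\Big(\frac mk\Big)^{1-\kappa}\Big\}\le\frac4L+16L\,t_1\Big(\frac mn\Big)^{1-\kappa}
$$
to the statistic of an inactive feature. It also gives $\int_0^{t_1}\hat S\le1+1/L+2t_1(m/n)^{1-\kappa}$. As $(m/n)^{1-\kappa}=n^{-z_0+o(1)}$, these two bounds are $o(1)$ and $1+o(1)$ provided that
$$
\limsup\,(\log t_1)/L<z_0 . \tag{5}
$$
We choose $t_1$ in three ways.

For $\tilde d_j$, let $nH(t_1)=m/2$. Then $Y_{[m]}\le t_1$ with probability tending to one. Since $S(t_1)=n^{-z_0+o(1)}$, (3) gives $t_1S(t_1)\le n^{-\zeta}$, and (5) follows.

For $\hat d_j$ with $\kappa=0$, use the same $t_1$. Put $W=n^{-1}\sum_i(T_i-t_1)_+$, so that $EW\le n^{-\zeta}$. We have $\int_{t_1}^\infty\hat S=W$ and $\int_{t_1}^\infty\hat S_A\le nW/k$. Later times thus contribute at most $6LW=o_P(1)$ to every statistic.

For $\hat d_j$ with $\kappa>0$, let $nH(t_1)=1/L$. With probability at least $1-1/L$, no observed time exceeds $t_1$. Since $c<c_*$, some $\lambda'>1$ satisfies $c\varphi(\lambda')+1-\kappa<\lambda'z_0$. Markov's inequality gives
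$$
t_1^{\lambda'}\le ET^{\lambda'}/S(t_1)\le n^{c\varphi(\lambda')+1-\kappa+o(1)},
$$
which is (5).

In each case, the largest inactive statistic is $o_P(1)$. The pooled RMST is also at most $1+o_P(1)$ at every restriction time used.

*Step 2: visible features.* Reversing the order of $X_j$ if necessary, suppose that $K_j(w_0)\ge\delta$. Since $K_j'\ge-1$ and $K_j(1)=0$, we have $w_0\le1-\delta$ and
$$
E(T\mid U_j\le w)=1+K_j(w)/w\ge1+\delta/2
\quad\text{for }w\in\mathcal I=[w_0+\delta/4,\,w_0+\delta/2].
$$
Consider a lower stratum $A$ whose size $k$ has $k/n$ in the middle half of $\mathcal I$. Its boundary order statistic $w$ lies in $\mathcal I$, except with probability at most $2e^{-bn}$. Condition on $w$, and put $R(t)=P(T>t\mid U_j\le w)$.

Choose $t'<t''$ with $R(t')=n^{-z}$ and $R(t'')=n^{-z}/4$. Since $S\ge wR$, both $kR(t'')G(t'')$ and $nH(t'')$ are at least $b\,n^{1-z/(1-\kappa)}$. This is of larger order than $m$. By Lemma 1(b), $|\hat S_A/R-1|\le1/L$ on $[0,t'']$, except with probability at most $3p^{-L/20}$.

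On that event $\hat S_A(t'')<\hat S_A(t')$, so $\tau(A)>t'$. Also $Y_{[m]}>t'$ on the event $\{nH(Y_{[m]})\le2m\}$, whose probability tends to one. By (3), $\int_{t'}^\infty R\le n^{-\zeta}/w$. At either restriction time, the estimated RMST of $A$ is therefore at least $1+\delta/2-o(1)$.

A union bound covers all such pairs $(j,k)$, of which there are at most $qn$. Each visible feature has at least $\delta n/8-1$ of these strata. By the pooled bound in Step 1, all visible features have statistic at least $\delta^2/16-o_P(1)$, simultaneously. ∎

### Proof of Theorem 1(ii)

By passing to subsequences, we may assume that $s/L\to c\in(c_*,\infty]$. Then $s\to\infty$ and $L/s$ is bounded. Put $\ell(u)=\log[1/\{u(1-u)\}]$. We shall use
$$
E\exp\Big\{\tfrac12\sum_{j\le s}\ell(U_j)\Big\}=\pi^s. \tag{6}
$$

**The case $\kappa>0$.** Let $\tau_*$ be the largest uncensored time in the whole sample, and put $h_n=(r/n)^{1-\kappa}=n^{-z_0+o(1)}$. Define $t_0$ by $nH(t_0)=\log r$. Then $P(\tau_*>t_0)\to1$, and $1/n\le S(t_0)=n^{-(1-\kappa)+o(1)}$.

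*Step 1: the average height of $S$.* We claim that
$$
\frac1{t_0}\int_0^{t_0}S(t)\,dt=o(h_n). \tag{7}
$$
If $cD>1-\kappa$, Lemma 2 bounds the left side by $b\{(\log r)/n\}^{1-\kappa}=o(h_n)$.

Suppose instead that $cD\le1-\kappa$. Then $c<\infty$, and $c>c_*$ forces $a>0$. The function $\chi(\lambda)=\lambda z_0-c\varphi(\lambda)$ vanishes at zero. Convexity gives $\varphi(\lambda)\ge D(\lambda-1)$, so
$$
\chi(\lambda)\le\lambda z_0+(1-\lambda)cD<1-\kappa\qquad(0<\lambda\le1).
$$
The definition of $c_*$ gives
$$
\chi(\lambda)\le1-\kappa-(c-c_*)\varphi(\lambda)\le1-\kappa-(c-c_*)D(\lambda-1)\qquad(\lambda>1).
$$
Thus $\chi$ is continuous, is below $1-\kappa$ on $[0,\infty)$, and tends to $-\infty$ at least linearly. For some $\epsilon>0$, it follows that
$$
\chi_*:=\sup_{\lambda\ge0}\{\lambda(z_0+2\epsilon)-c\varphi(\lambda)\}<1-\kappa .
$$
Cramér's lower bound now gives
$$
S(n^{z_0+\epsilon})\ge P(\xi>1)\,P\Big\{\sum_{j\le s}\log g(U_j)>(z_0+\epsilon)L\Big\}\ge n^{-\chi_*-o(1)}>S(t_0).
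$$
Hence $t_0>n^{z_0+\epsilon}$. Since $\int_0^\infty S=1$, (7) follows.

*Step 2: an active feature.* For a stratum $A$ of feature 1, put
$$
Z_A=\frac1{t_0}\int_0^{t_0}\hat S_A(t)I\{t<\tau(A)\}\,dt,
$$
and define $Z$ likewise for the pooled sample. The integrands are nonincreasing and vanish beyond $\tau_*$. On $\{\tau_*>t_0\}$ we therefore have
$$
\int_0^{\tau_*}\hat S\le\tau_*Z,\qquad \hat d_1\le\tau_*\Big(2Z+\frac1n\sum_AZ_A\Big).
$$

Apply Lemma 1(a) conditionally on each boundary order statistic. The average of the laws of all $n$ order statistics is uniform, so
$$
\begin{aligned}
E\,\frac1n\sum_A\hat S_A(t)I\{t<\tau(A)\}
&\le\int_0^1\{P(T>t\mid U_1\le w)+P(T>t\mid U_1>w)\}\,dw\\
&=S(t)\,E\{\ell(U_1)\mid T>t\}.
\end{aligned}
$$
For $t\le t_0$, exchangeability, Jensen's inequality and (6) give
$$
E\{\ell(U_1)\mid T>t\}\le\frac2s\log\frac{\pi^s}{S(t)}\le2\log\pi+\frac{2L}s=O(1).
$$
By (7), both $EZ$ and $E(n^{-1}\sum_AZ_A)$ are $o(h_n)$. Consequently,
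$$
\hat d_1+\int_0^{\tau_*}\hat S=o_P(\tau_*h_n). \tag{8}
$$

*Step 3: a plateau for an inactive feature.* Label the subjects in decreasing order of $Y$. By Condition 2, $\Delta_1,\ldots,\Delta_n$ are independent Bernoulli$(1-\kappa)$ variables in this labelling. The values $U_{1p},\ldots,U_{np}$ of the inactive feature $p$ are independent uniforms, independent of $\mathcal O$.

Among the first $r$ subjects, call *kept* the censored ones and the first uncensored one, if there is one. Let $\mathcal E$ be the event that every kept subject has $U_{ip}\le1/4$, and every other subject among the first $r$ has $U_{ip}>3/4$. Then $P(\mathcal E\mid\mathcal O)=4^{-r}$. Under $Q=P(\cdot\mid\mathcal E)$, the law of $\mathcal O$ is therefore unchanged. Moreover, $\Delta_{r+1},\ldots,\Delta_n$ remain independent of
$$
\mathcal F=\sigma(\Delta_1,\ldots,\Delta_r,U_{1p},\ldots,U_{np}).
$$

Since $r\to\infty$ and $r=o(n)$, the following $\mathcal F$-measurable statements hold with $Q$-probability tending to one:

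- one of the first $r$ subjects is uncensored;
- the number $k_0$ of kept subjects is at least $\kappa r/2$;
- fewer than $n/3$ subjects have $U_{ip}\le1/4$, and more than $2n/3$ have $U_{ip}\le3/4$.

Assume that they hold. A lower stratum $A$ of size $k\in[n/3,2n/3]$ then meets the first $r$ subjects exactly in the kept ones. Hence $\tau(A)=\tau_*$, and for $t<\tau_*$,
$$
\hat S_A(t)\ge\Pi_k:=\prod_{l=k_0+1}^k(1-1/l)^{\Delta_l'} .
$$
Here $\Delta'_l$ is the indicator of the member of $A$ with the $l$th largest observed time.

Given $\mathcal F$, the variable $-\log\Pi_k$ has mean $(1-\kappa)\log(k/k_0)$ and variance at most $\frac14\sum_{l>k_0}(l-1)^{-2}\le1/k_0$. By Chebyshev's inequality,
$$
\Pi_k\ge e^{-1}(k_0/n)^{1-\kappa}\ge\kappa h_n/6
$$
with conditional probability at least $1-1/k_0$. By Markov's inequality, this holds for at least $n/4$ values of $k$ with $Q$-probability tending to one.

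The bound on the pooled RMST in (8) also holds under $Q$. With $\gamma=\kappa\tau_*h_n/25$, we conclude that $Q(\hat d_p\ge\gamma)\to1$. Thus, with probability tending to one,
$$
P(\hat d_p\ge\gamma\mid\mathcal O)\ge4^{-r}Q(\hat d_p\ge\gamma\mid\mathcal O)\ge4^{-r}/2 .
$$
Lemma 3 and (8) complete this case.

**The case $\kappa=0$.** Put $\nu=r/\log r=n^{a+o(1)}$, and define $t_0$ by $nS(t_0)=\nu$. Lemma 2 applies because $cD>1-a$. Let $\mathcal T=\{i:T_i>t_0\}$ and $\Sigma=\sum_{i\in\mathcal T}T_i$, and let $\bar T$ be the sample mean.

With probability tending to one, $\nu/2\le|\mathcal T|\le2\nu$, and then $\Sigma\ge\nu t_0/2$. By Lemma 2, the sum of the remaining failure times has expectation at most $b\nu t_0$. Hence
$$
n\bar T=O_P(\Sigma). \tag{9}
$$

We next show that $\hat d_1=O_P(\bar T)$. Without censoring, $\int_0^{\tau(A)}\hat S_A$ is the stratum mean, and $\int_0^{\tau(A)}\hat S\le\bar T$. Let $k_i$ be the rank of $U_{i1}$, and put
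$$
\Xi=\max_i\max\Big\{\frac{nU_{i1}}{k_i},\frac{n(1-U_{i1})}{n+1-k_i}\Big\},\qquad
V_j=\frac{\sum_iT_i\,\ell(U_{ij})}{\sum_iT_i}.
$$
Using $\sum_{k=l}^n1/k\le1+\log(n/l)$, we obtain
$$
\hat d_1\le2\bar T+\frac1n\sum_iT_i\Big(2+\log\frac n{k_i}+\log\frac n{n+1-k_i}\Big)\le\bar T\,(4+2\log\Xi+V_1).
$$
Uniform order statistics are normalized partial sums of exponential variables, so the strong law gives $\Xi=O_P(1)$. By (6), the event
$$
\max_i\sum_{j\le s}\ell(U_{ij})\le2s\log\pi+4L
$$
has probability at least $1-1/n$. On it, $\sum_{j\le s}V_j\le2s\log\pi+4L$. The event is symmetric in the active features, so $V_1$ has bounded expectation on it. Thus $\hat d_1=O_P(\bar T)$.

Fix $\epsilon\in(0,1/2)$ and let $k_*=\lceil\epsilon n\rceil$. Suppose that $|\mathcal T|\le2\nu$. Given $\mathcal O$, feature $p$ gives every member of $\mathcal T$ a rank at most $k_*$ with probability at least $(\epsilon/2)^{2\nu}\ge4^{-r}$. When it does,
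$$
\hat d_p\ge\frac1n\sum_{k=k_*}^{n-1}\Big(\frac\Sigma k-\bar T\Big)\ge\frac\Sigma n\log\frac n{k_*}-\bar T .
$$
Lemma 3 gives
$$
\max_{j\le s}P(j\in\hat{\mathcal M})\le P\Big\{\frac{n(\hat d_1+\bar T)}{\Sigma}\ge\log\frac n{k_*}\Big\}+o(1).
$$
The ratio on the right is $O_P(1)$ by (9). Let $n\to\infty$ and then $\epsilon\downarrow0$. ∎

### Proof of Corollary 1

Since $c_*>0$ for every $a<1$, sufficiency follows from Theorem 1(i). If $s\ne o(\log n)$, then $s/L\ge b$ along a subsequence. Choose $a\in(0,1)$ with $(1-a)/D<b$. Then $c_*<b$, and Theorem 1(ii) applies along that subsequence. ∎

### Proof of Theorem 2(ii)

Put $\nu=r/\log r$, and define $t_0$ by $nH(t_0)=\nu$. Then $S(t_0)=n^{-z_0+o(1)}$, so Lemma 2 gives $\limsup s^{-1}\log t_0<D$.

Let $P_0$ be the law under Conditions 1 and 2. Write $\theta=\prod_{j\le s}g(U_j)$, and let $\mu(x)$ be the median of $\xi$ given $\xi>x$. For $J>s$, define $P_J$ by generating all variables under $P_0$ and then redrawing $U_J$ uniformly from
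$$
\begin{cases}
(0,1), & \xi\le t_0/\theta,\\
(1/2,1), & t_0/\theta<\xi\le\mu(t_0/\theta),\\
(0,1/2), & \xi>\mu(t_0/\theta).
\end{cases}
$$
Given the other features, $C$ and $\min(T,t_0)$, the variable $U_J$ is still uniform. So the features remain independent, and $X_J$ does not affect the hazard before $t_0$. The joint law of all the other variables is unchanged.

Under $P_J$,
$$
K_J(1/2)=\tfrac12E\{\theta\,\omega(t_0/\theta)\},\qquad
\omega(x)=E[\xi\operatorname{sgn}\{\xi-\mu(x)\}I(\xi>x)].
$$
The function $\omega$ is bounded and continuous at zero, with $\omega(0)=E|\xi-\operatorname{median}(\xi)|$. Under the probability measure $\theta\,dP_0$, the law of large numbers gives $s^{-1}\log\theta\to D$, so $t_0/\theta\to0$ in probability. Hence $K_J(1/2)\to\omega(0)/2>\delta$. It follows that $P_J\in\mathcal P_n(\delta)$, with $\mathcal M_*=\{1,\ldots,s,J\}$.

Given a subject's other observed variables, the density of $U_J$ under $P_J$ equals one if $Y<t_0$, and is at most two otherwise. The likelihood ratio of the sample with respect to $P_0$ is thus at most $2^N$, where $N=\#\{i:Y_i\ge t_0\}$. Under all these laws, $N$ is binomial with mean $\nu\to\infty$. For any possibly randomized procedure with $|\mathcal N|\le q$,
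$$
\frac1{p-s}\sum_{J>s}P_J(J\in\mathcal N)\le P_0(N>2\nu)+\frac{4^\nu q}{p-s}.
$$
The right side tends to zero because $\nu=o\{\log(p/q)\}$. ∎
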